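# THE COST OF INVARIANCE FOR *P*-VALUES BASED ON CONVEX STATISTICS OF NORMAL DATA

Claude

*Autonomous unpublished manuscript*

Evans and Jang made density-based *P*-values invariant by correcting for volume distortion. We determine what this costs for standard normal data in $R^k$ and a smooth convex statistic with a continuous distribution, observed at or above its median. Without correction, the *P*-value is within a factor of 2 of the tail probability. With it, the *P*-value can be larger by a factor $(\sqrt{2\pi}+o(1))(k\log k)^{1/4}$, or smaller by a factor $(\sqrt{\pi/2}+o(1))(k\log k)^{1/4}$, and no more. No invariant first-derivative correction that leaves linear statistics unaffected improves either constant. For convex polynomials of bounded degree, the factors are bounded. We also find the asymptotically largest Gaussian surface area of a convex set whose complement has probability at most $p$, as $p\to0$, uniformly in the dimension.

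**1. Introduction.** A model check often reduces to asking whether an observation $x_0\in R^k$ is compatible with one distribution $P$, having density $f$. Given a real-valued discrepancy statistic $T$ with density $f_T$ and observed value $t_0=T(x_0)$, we might report

$$P_{\rm tail}=P(T(x)\ge t_0)\qquad\text{or}\qquad P_{\rm dens}=P(f_T(T(x))\le f_T(t_0)). \tag{1}$$

The second can detect an unusual value anywhere in the range of $T$, but it changes when $T$ is put on another scale. Evans and Jang [6] remove this dependence by replacing $f_T$ with

$$f_T^*(t)=\int_{T^{-1}\{t\}}f(x)\,\nu(dx)=f_T(t)\,E(\|\nabla T\|\mid T=t), \tag{2}$$

where $\nu$ is surface measure. We write $P_*$ for the resulting invariant *P*-value. In the examples of [6], the correction matters little for some statistics and has a lasting effect for others. This raises two questions: how large can the effect be, and would another correction be less disruptive?

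We answer both when $P=N_k(0,I)$ and $T$ is smooth and convex, with a continuous distribution. This setting arises in checking a normal linear model with known variance. It is a good benchmark because the two quantities in (1) essentially agree: $P_{\rm tail}\le P_{\rm dens}\le2P_{\rm tail}$ whenever $P_{\rm tail}\le1/2$. Put

$$\kappa_k=(k\log k)^{1/4}.$$

Taking suprema over such $T$, and over $x_0$ with $P_{\rm tail}\le1/2$, we prove that, as $k\to\infty$,

$$\sup\frac{P_*}{P_{\rm tail}}\sim\sqrt{2\pi}\,\kappa_k,\qquad \sup\frac{P_{\rm tail}}{P_*}\sim\sqrt{\pi/2}\,\kappa_k. \tag{3}$$

In particular, $P_*$ can be near 1 when both quantities in (1) are near 0, and it can be near 0 when $t_0$ is almost the median. We prove the same lower bounds for every positive continuous replacement $A(x,\nabla T)$ of $\|\nabla T\|$ in (2) that, for all densities $f$, gives an invariant ordering and keeps the ordering of linear statistics. Within this class, the proposal of [6] cannot be improved asymptotically, even in the constants.

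The problem is geometric, since (2) is the Gaussian surface area of the convex set $\{T\le t\}$. The largest such area has order $k^{1/4}$, by results of Ball [1] and Nazarov [11]; see [7, 10, 14] and [17] for refinements and other proofs. These results do not give (3), which requires the largest area when the complement has a small probability $p$. The closest bound of that kind known to us is $\sqrt{2kp(1-p)}$ divided by the inradius about the origin [10]. We find the exact asymptotic value. We then arrange for a nearly extremal set, and sets of nearly minimal area, to be sublevel sets of one convex statistic.

Section 2 describes the possible corrections and Section 3 solves the geometric problem. Section 4 proves (3) and the lower bounds for all corrections. Section 5 treats some models and polynomial statistics, and Section 6 concludes.

**2. Corrected *P*-values.** For a positive continuous function $A$ on $R^k\times(R^k\setminus\{0\})$, put

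$$f_T^A(t)=\int_{T^{-1}\{t\}}f(x)\frac{A(x,\nabla T(x))}{\|\nabla T(x)\|}\,\nu(dx).$$

The choice $A=1$ gives $f_T$, and $A(x,\xi)=\|\xi\|$ gives (2). Two properties of (2) established in [6] are that its ordering is invariant and that it agrees with the ordering by $f_T$ for linear $T$. These properties determine the form of $A$.

LEMMA 1. *Suppose that, for every continuous density $f$ with compact support:*

(i) *$f_T^A$ and $f_T$ order the values of $T$ in the same way when $T$ is linear and nonzero;*

(ii) *$f_{W\circ T}^A\circ W$ and $f_T^A$ order them in the same way when $T$ is smooth, with no critical point on the support of $f$, and $W$ is a diffeomorphism of $R^1$.*

*Then $A(x,\xi)=a(\xi)$, where $a(c\xi)=|c|a(\xi)$ for all $c\ne0$.*

PROOF. Let $T$ be affine near two points $x_1,x_2$, with nonzero gradients $\xi_1,\xi_2$ and $T(x_1)\ne T(x_2)$. Let $f$ be a mixture, with weights in the ratio $\omega:1$, of two copies of a spherically symmetric bump centered at these points. As the bump narrows, $f_T^A(T(x_1))/f_T^A(T(x_2))\to\omega\Lambda$, where

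$$\Lambda=\frac{A(x_1,\xi_1)/\|\xi_1\|}{A(x_2,\xi_2)/\|\xi_2\|}.$$

Since $\omega$ is arbitrary, the orderings determine $\Lambda$. By (i), $A(x_1,\xi)=A(x_2,\xi)$ when $\xi\cdot(x_1-x_2)\ne0$, and hence always, by continuity.

Now apply (ii) with $W$ affine near $T(x_1)$ and near $T(x_2)$. It shows that $\Lambda$ is unchanged when $\xi_i$ is replaced by $c_i\xi_i$, provided that $c_1c_2>0$. Taking $c_2=1$ gives positive homogeneity. Taking $c_1=c_2=-1$ and $\xi_2=-\xi_1$ gives $a(\xi_1)=a(-\xi_1)$. □

We call such a function $a$ a *correction*, and write $P_a=P(f_T^a(T(x))\le f_T^a(t_0))$. Every norm is a correction.

From now on, $P=N_k(0,I)$, with density $\varphi_k$, unless stated otherwise. Let $\varphi$ and $\Phi$ be the $N(0,1)$ density and distribution function, and put $\bar\Phi=1-\Phi$ and $I(v)=\varphi(\Phi^{-1}(v))$. For a closed convex set $K$ with nonempty interior and outer unit normal $n(x)$, put

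$$S_a(K)=\int_{\partial K}a(n(x))\varphi_k(x)\,\nu(dx).$$

When $a$ is the Euclidean norm, we write $S(K)$. These integrals are finite, because the area of $\partial K$ inside a ball is at most the area of the bounding sphere. The same fact justifies our uses of the divergence theorem on unbounded sets. The Gaussian isoperimetric inequality [2, 16] states that

$$S(K)\ge I(P(K)). \tag{4}$$

Let $\mathcal C_k$ be the class of smooth convex $T:R^k\to R^1$ whose distribution function $F$ is continuous. We always suppose that $t_0>\inf T$, which holds with probability 1. Then $F$ maps $(\inf T,\infty)$ bijectively onto $(0,1)$, and we define the *profile* of $T$ by $\psi(v)=S_a(\{T\le F^{-1}(v)\})$. With $v_0=F(t_0)$, and with $|\cdot|$ denoting Lebesgue measure,

$$P_{\rm tail}=1-v_0,\qquad P_a=|\{v\in(0,1):\psi(v)\le\psi(v_0)\}|. \tag{5}$$

Ehrhard's inequality [4] states that $\Phi^{-1}(P(K))$ is concave under Minkowski combinations of convex sets $K$. A well-known consequence is that $g=\Phi^{-1}\circ F$ is concave on $(\inf T,\infty)$. We use the version $f_T=\varphi(g)g'$ of the density, where $g'>0$ is the right derivative. This gives the benchmark mentioned in Section 1.

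LEMMA 2. *If $T\in\mathcal C_k$ and $P_{\rm tail}\le1/2$, then $P_{\rm tail}\le P_{\rm dens}\le2P_{\rm tail}$.*

PROOF. Since $g(t_0)\ge0$, both $\varphi(g)$ and $g'$ are nonincreasing on $[t_0,\infty)$. This gives the first inequality. If $|g(t)|<g(t_0)$, then $\varphi(g(t))>\varphi(g(t_0))$ and $g'(t)\ge g'(t_0)$, so $f_T(t)>f_T(t_0)$. These values of $t$ have probability $1-2P_{\rm tail}$. □

**3. Convex sets of large probability.** Put $Y=\|x\|^2-k$ and define $u_k(p)$ by $P(Y>u_k(p))=p$. Thus $k+u_k(p)$ is the upper $p$-quantile of $\chi^2(k)$. We need three facts about it.

First, the central limit theorem gives $\inf_kP(Y>M\sqrt k)>0$ for each $M$. Hence

$$u_k(p)/\sqrt k\to\infty\quad\text{as }p\to0,\text{ uniformly in }k. \tag{6}$$

Second, the logarithmic derivative of the $\chi^2(k)$ density at $v$ is $-(v-k+2)/(2v)$. For $u>0$ and $v\ge k+u$, this is at most $-u/(2(k+u))$. Hence, for $u>0$ and $w\ge0$,

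$$P(Y>u+w)\le P(Y>u)\exp\Big(-\frac{uw}{2(k+u)}\Big). \tag{7}$$

Third, Cramér's theorem ([13], Chapter VIII) gives $P(Y>z\sqrt{2k})\sim\bar\Phi(z)$ for $0\le z=o(k^{1/6})$. Hence, for fixed $c>0$,

$$u_{k-1}(c/\kappa_k)\sim\kappa_k^2\quad\text{as }k\to\infty. \tag{8}$$

Our upper bound combines Nazarov's integration along normal rays [11] with the divergence identity used in [3] and [10]. A related combination is used in [17] for the problem with no constraint on $P(K)$. Put

$$H_k(p)=1+\big(2\sqrt{kL}+2L\big)^{1/2},\qquad L=\log(1/p).$$

Since $d\log H_k/dL\le1/(2L)$, the function $pH_k(p)$ is increasing on $(0,1/2]$.

LEMMA 3. *If $K$ is closed and convex and $p=P(K^c)\in(0,1/2]$, then*

$$S(K)\le p+\big(p\,E(Y;K^c)\big)^{1/2}\le pH_k(p).$$

PROOF. We have $0\in K$, since otherwise $K$ would lie in a half-space of probability less than $1/2$. So $h(x)=x\cdot n(x)\ge0$ on $\partial K$. By the divergence theorem,

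$$\int_{\partial K}h\varphi_k\,d\nu=\int_K(k-\|x\|^2)\varphi_k(x)\,dx=E(Y;K^c).$$

The nearest-point map, from the surface at distance $t$ from $K$ onto $\partial K$, is 1-Lipschitz. Integrating over these surfaces gives

$$p\ge\int_{\partial K}\int_0^\infty\varphi_k(x+tn(x))\,dt\,\nu(dx)=\int_{\partial K}\frac{\bar\Phi(h)}{\varphi(h)}\varphi_k\,d\nu\ge\int_{\partial K}\frac{\varphi_k}{1+h}\,d\nu,$$

where the last step is a standard bound for Mills' ratio. By Cauchy–Schwarz, $S(K)^2\le p\,(S(K)+E(Y;K^c))$. This implies the first inequality.

For $0<\lambda<1/2$, we have $\log Ee^{\lambda Y}\le k\lambda^2/(1-2\lambda)$, as in [9]. Jensen's inequality then gives

$$E(Y\mid K^c)\le\frac L\lambda+\frac{k\lambda}{1-2\lambda}.$$

Taking $1/\lambda=2+\sqrt{k/L}$ proves the second inequality. □

For the lower bound we intersect random half-spaces, an idea due to Nazarov [11]. We place them at a distance determined by $u_k(p)$. We also tilt their normals toward the first axis, so that a single half-space can later cut away almost all of the boundary.

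LEMMA 4. *Let $0<\eta<1/2$ and $s\ge0$. There is $p_0>0$ with the following property. For all $m\ge1$ and $0<p<p_0$, there is a polyhedron $K=\bigcap_i\{x:n_i\cdot x\le r\}$ in $R^{m+1}$ such that:*

(i) *$r>s$, $r\ge(1-\eta)\sqrt{u_m(p)}$, and the $n_i$ are distinct unit vectors with first coordinate $s/r$;*

(ii) *each facet $K\cap\{n_i\cdot x=r\}$ has Gaussian area at least $(1-\eta)\varphi(r)$;*

(iii) *$P(K^c)\le p$ and $S(K)\ge(1-\eta)^3p\sqrt{u_m(p)}$.*

PROOF. Put $u=u_m(p)$, $r_0=(1-\eta)\sqrt u$, $M=2/\eta$ and $N=\lceil p/\bar\Phi(r_0)\rceil$. Define $r\ge r_0$ by $N\bar\Phi(r)=p$. By (6), we may suppose that $r^2>s(s+M)$. If $N=1$, a half-space has all the required properties, because $\varphi(r)\ge r\bar\Phi(r)$.

Suppose that $N\ge2$. Then $\bar\Phi(r)\ge\bar\Phi(r_0)/2$. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing, $r^2\le r_0^2+2$. So, by (6), for small $p$ we have

$$r^2+m+M\sqrt m\le\rho,\qquad\text{where }\rho=m+(1-\eta)u.$$

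Write $x=(y,w)\in R^1\times R^m$ and $\delta=s/r$. For $1\le i\le N$, let $n_i=(\delta,\sqrt{1-\delta^2}\,\theta_i)$, where the $\theta_i$ are independent and uniform on the unit sphere of $R^m$.

On the hyperplane $n_i\cdot x=r$, Gaussian area is $\varphi(r)$ times the distribution of a point $Z_i$, obtained by adding to $rn_i$ a standard normal vector in $n_i^\perp$. The first coordinate of $Z_i$ is $N(s,1-\delta^2)$, and $\|Z_i\|^2-r^2\sim\chi^2(m)$. By Chebyshev's inequality, $Z_i$ lies in

$$D=\{y\le s+M,\ \|w\|^2\le\rho\}$$

except with probability at most $3/M^2=3\eta^2/4$.

Let $c(x)$ be the probability that $n_1\cdot x\ge r$. This depends only on $y$ and $\|w\|$. It is nondecreasing in $y$. It is also nondecreasing in $\|w\|$ when $\delta y<r$, which holds on $D$. Therefore, its value at any point of $D$ is at most its value at any point of $\{y\ge s+M,\ \|w\|^2\ge\rho\}$. Since $\int c\,dP=\bar\Phi(r)=p/N$, it follows from (7) that, for $x\in D$,

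$$Nc(x)\le\frac{p}{\bar\Phi(s+M)\Pr(\chi^2(m)\ge\rho)}\le\frac1{\bar\Phi(s+M)}\exp\Big(-\frac{\eta(1-\eta)u^2}{2(m+u)}\Big).$$

By (6), this is at most $\eta^2/4$ for small $p$, uniformly in $m$.

Let $b_i$ be the probability, given the normals, that $n_j\cdot Z_i\ge r$ for some $j\ne i$. As $Z_i$ is independent of the other normals, a union bound gives $Eb_i\le\eta^2$. By Markov's inequality, there is an outcome in which at least $(1-\eta)N$ indices have $b_i\le\eta$. Retain only these. Their normals are distinct, since a repeated normal has $b_i=1$, and (ii) holds. Finally, $P(K^c)\le N\bar\Phi(r)=p$ and

$$S(K)\ge(1-\eta)^2N\varphi(r)\ge(1-\eta)^2pr.\qquad\square$$

The two bounds match as $p\to0$, whatever the relation between $p$ and $k$.

THEOREM 5. *As $p\to0$, uniformly in $k\ge1$,*

$$\sup\{S(K):K\subset R^k\text{ closed and convex},\ P(K^c)\le p\}=(1+o(1))\,p\sqrt{u_k(p)}.$$

PROOF. Put $u=u_k(p)$. If $P(K^c)\le p$, then (6) and (7) give

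$$E(Y;K^c)\le pu+E(Y-u)_+\le p\Big(u+\frac{2(k+u)}u\Big)=(1+o(1))pu.$$

The upper bound follows from Lemma 3. For the lower bound, apply Lemma 4 with $m=k$, $s=0$ and $\eta$ arbitrarily small. The polyhedron is then a cylinder over a polyhedron in $R^k$ having the same probability and Gaussian surface area. □

**4. The cost of invariance.** We begin with bounds for the *P*-value of [6] that hold in each dimension.

THEOREM 6. *Let $T\in\mathcal C_k$.*

(i) *If $P_{\rm tail}\le1/2$, then $I(P_*/2)\le P_{\rm tail}H_k(P_{\rm tail})$.*

(ii) *If $P_*<1/2$, then $P_*>0$ and $I(P_{\rm tail})\le P_*H_k(P_*)$.*

PROOF. By (4) and (5), $P_*\le|\{v:I(v)\le\psi(v_0)\}|$. The function $I$ is symmetric about $1/2$ and strictly increasing on $(0,1/2]$. Hence $I(P_*/2)\le\psi(v_0)$, and Lemma 3 gives (i).

If $P_*<q\le1/2$, then (5) shows that some $v>1-q$ has $\psi(v)>\psi(v_0)$. By (4) and Lemma 3,

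$$I(P_{\rm tail})\le\psi(v_0)<\psi(v)\le qH_k(q).$$

Letting $q$ decrease to $P_*$ gives (ii). □

To prove lower bounds, we must turn polyhedra into statistics. Let $\ell_1,\dots,\ell_J$ be functions of the form $\ell_j=\max_i\ell_{ji}$, where the $\ell_{ji}$ are finitely many nonconstant affine functions. Relaxing the constraints one after another produces a nested chain of polyhedra. Its $j$th stage consists of the sets

$$C_j(\tau)=\{\ell_j\le\tau,\ \ell_{j+1}\le0,\dots,\ell_J\le0\},$$

where $\tau\in R^1$ for $j=1$ and $\tau\ge0$ for $j>1$. Define

$$T_\lambda(x)=\log\sum_{j,i}\exp\big(\lambda^j\ell_{ji}(x)\big),\qquad\lambda>0. \tag{9}$$

This function is convex, analytic and nonconstant, so it belongs to $\mathcal C_k$.

LEMMA 7. *For each $v\in(0,1)$, exactly one set $K(v)$ in the chain has probability $v$. For any correction $a$, the function $\psi_\infty(v)=S_a(K(v))$ is continuous and is the pointwise limit of the profiles of $T_\lambda$ as $\lambda\to\infty$. Hence, if $T_\lambda$ is observed at its $v_0$-quantile,*

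$$|\{\psi_\infty<\psi_\infty(v_0)\}|\le\liminf_{\lambda\to\infty}P_a\le\limsup_{\lambda\to\infty}P_a\le|\{\psi_\infty\le\psi_\infty(v_0)\}|. \tag{10}$$

PROOF. Let $\lambda_n\to\infty$ and $v_n\to v\in(0,1)$. Let $t_n$ be the $v_n$-quantile of $T_{\lambda_n}$ and put $K_n=\{T_{\lambda_n}\le t_n\}$. If the sum in (9) has $N$ terms, then

$$\bigcap_j\{\ell_j\le\lambda_n^{-j}(t_n-\log N)\}\subset K_n\subset\bigcap_j\{\ell_j\le\lambda_n^{-j}t_n\}.$$

Pass to a subsequence along which each $\lambda_n^{-j}t_n$ has a limit $\tau_j\in[-\infty,\infty]$, and put $K=\bigcap_j\{\ell_j\le\tau_j\}$. Compact subsets of the interior of $K$ eventually lie in $K_n$, and points outside $K$ eventually lie outside $K_n$. So $P(K)=v$. In particular, no $\tau_j$ is $-\infty$ and some $\tau_j$ is finite.

If $j$ is the first index with $\tau_j$ finite, then $\tau_i=0$ for $i>j$, and $\tau_j\ge0$ if $j>1$. Thus $K=C_j(\tau_j)$. Nested closed convex sets with the same positive probability are equal, so $K=K(v)$ is unique.

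Fix an interior point $o$ of $K$, and let $G$ and $G_n$ be the gauge functions of $K-o$ and $K_n-o$. In polar coordinates,

$$S_a(K)=\int_{\{\|\theta\|=1,\ G(\theta)>0\}}a(\nabla G(\theta))\,\varphi_k\big(o+\theta/G(\theta)\big)\,G(\theta)^{-k}\,d\theta,$$

and the same formula holds for $K_n$. The convex functions $G_n$ converge pointwise to $G$, so their gradients converge almost everywhere ([15], Theorem 24.5). The gradients are uniformly bounded for large $n$, since $K_n$ contains a fixed ball about $o$. Also, $\rho^k\varphi_k(o+\rho\theta)$ is bounded and tends to 0 as $\rho\to\infty$. Dominated convergence gives $S_a(K_n)\to S_a(K(v))$.

This holds along a subsequence of every choice of $\lambda_n\to\infty$ and $v_n\to v$. The profiles therefore converge locally uniformly, and their limit is continuous. Now (10) follows from (5) and Fatou's lemma. □

Multiplying $a$ by a positive constant does not change $P_a$. We may therefore suppose that its minimum on the unit sphere is $a(e)=a(-e)=1$, and we write $y=e\cdot x$. Then $S_a(K)\ge S(K)$ for every $K$, with equality for half-spaces perpendicular to $e$.

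LEMMA 8. *Fix $B,b,\varepsilon>0$. For all sufficiently large $k$, and every correction normalized as above, there is a polyhedron $K=\bigcap_i\{n_i\cdot x\le r\}$ such that:*

(i) *$r\ge\kappa_k/2$, and the unit vectors $n_i$ have a common value $n_i\cdot e=\delta\in(0,1)$;*

(ii) *$P(K^c)\le(1+\varepsilon)B/\kappa_k$ and $S_a(K)=B$;*

(iii) *the part of $\partial K$ in $\{y\le b\}$ contributes at most $\varepsilon$ to $S_a(K)$.*

PROOF. Choose $\eta\in(0,1/2)$ with $(1+\varepsilon)(1-\eta)^3>1$, and $s>b$ with $2B\bar\Phi(s-b)\le\varepsilon$. Apply Lemma 4 with $e$ as the first axis, $m=k-1$ and $p=(1+\varepsilon)B/\kappa_k$. By (8), for large $k$ we obtain a polyhedron $K_0$ satisfying (i), with $P(K_0^c)\le p$ and $S_a(K_0)\ge S(K_0)\ge B$. How large $k$ must be does not depend on $a$.

The function $c\mapsto S_a(cK_0)$ is continuous and tends to 0 as $c\to\infty$. Take $K=cK_0$, where $c\ge1$ is chosen so that $S_a(K)=B$. Then (i) and (ii) hold.

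Each facet of $K_0$ is convex and contains the point of its hyperplane nearest the origin. Dilation therefore cannot reduce the fraction of the hyperplane's Gaussian area that the facet occupies, and this fraction remains at least $1/2$. On each dilated hyperplane, $y\sim N(cs,1-\delta^2)$. So at most a fraction $2\bar\Phi(s-b)$ of the Gaussian area of each facet of $K$ lies in $\{y\le b\}$. Since $a(n(x))$ is constant on a facet, (iii) follows. □

We can now show that every correction both misses extreme values and flags typical ones.

THEOREM 9. *Fix $\alpha\in(0,1)$, $\beta\in(0,1/2)$ and $\eta>0$. For all sufficiently large $k$ and every correction $a$ on $R^k$:*

(i) *there are $T\in\mathcal C_k$ and $x_0$ with $P_a\ge\alpha$ and $P_{\rm tail}\le(I(\alpha/2)+\eta)/\kappa_k$;*

(ii) *there are $T\in\mathcal C_k$ and $x_0$ with $\beta\le P_{\rm tail}\le1/2$ and $P_a\le(I(\beta)+\eta)/\kappa_k$.*

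PROOF. (i) Choose $z>0$ with $2\bar\Phi(z)>\alpha$ and $\varphi(z)<I(\alpha/2)+\eta$. Then choose $b>z$ and $\varepsilon>0$ such that, with $B=\varphi(z)+2\varepsilon$,

$$2\bar\Phi(z)-\bar\Phi(b)>\alpha,\qquad(1+\varepsilon)B<I(\alpha/2)+\eta.$$

Take $K$ from Lemma 8, and use (9) with $\ell_1=y$ and $\ell_2=\max_i(n_i\cdot x-r)$. Let $v_0=P(K)$. Then $P_{\rm tail}=P(K^c)$ satisfies the required bound, and $\psi_\infty(v_0)=B$.

The first stage consists of the sets $K\cap\{y\le\tau\}$. If $|\tau|\ge z$ and $\tau\le b$, then

$$S_a(K\cap\{y\le\tau\})\le\varphi(\tau)+\varepsilon<B.$$

By (10),

$$\liminf_{\lambda\to\infty}P_a\ge P(K\cap\{|y|\ge z,\ y\le b\})\ge2\bar\Phi(z)-\bar\Phi(b)-P(K^c).$$

This exceeds $\alpha$ for large $k$, so $T=T_\lambda$ works for large $\lambda$.

(ii) Define $z>0$ by $\bar\Phi(z)=\beta$, and choose $b_0>z$ with $\beta+\bar\Phi(b_0)<1/2$. Choose $0<\varepsilon<\varphi(b_0)/4$ so that $B=\varphi(z)+4\varepsilon$ satisfies $(1+\varepsilon)B<I(\beta)+\eta$. Finally, choose $b>b_0$ with $\varphi(b)\le\varepsilon$. Take $K$ from Lemma 8, and use (9) with

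$$\ell_1=y,\qquad\ell_2=-y-z,\qquad\ell_3=\max_i(n_i\cdot x-r).$$

Put $\gamma(\tau)=P(K\mid y=\tau)$. This is nonincreasing, because $\delta>0$. Hence $(1-\gamma(\tau))\bar\Phi(b)\le P(K^c)$ for $\tau\le b$. For large $k$, we therefore have $\gamma\ge1/2$ on $(-\infty,b]$, and also $b<r/\delta$.

For $\tau>-z$, the first-stage set $K\cap\{-z\le y\le\tau\}$ has weighted area

$$\sigma(\tau)=c_0+\varphi(\tau)\gamma(\tau)+\int_{\partial K\cap\{-z<y<\tau\}}a(n)\varphi_k\,d\nu, \tag{11}$$

where $c_0=\varphi(z)\gamma(-z)\le\varphi(z)$. It follows that

$$\sigma(b)\le c_0+2\varepsilon<c_0+\varphi(b_0)/2\le\sigma(\tau)\qquad\text{for }-z<\tau\le b_0.$$

The boundaries of the second-stage sets, and of $K$ itself, contain $\partial K\cap\{y>b\}$. Their weighted areas are thus at least $B-\varepsilon>\sigma(b)$.

Consequently, the continuous function $\psi_\infty$ attains its minimum over $(0,P(K)]$, and every minimizer comes from the first stage with $\tau>b_0$. Let $v_0$ be a minimizer. For large $k$,

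$$\beta\le1-v_0\le\beta+\bar\Phi(b_0)+P(K^c)\le1/2.$$

It remains to control ties. For $\tau<r/\delta$, the section of $K$ at $y=\tau$ is $\rho K'$, where $\rho=r-\delta\tau$ and $K'$ is a fixed polyhedron in $e^\perp$. Consider $\gamma(\tau)$, and the derivative of the last term in (11) divided by $\varphi(\tau)$. Both are finite linear combinations of functions

$$\rho^{\dim Q}\int_Q\exp(-\rho^2\|w\|^2/2)\,dw,$$

where $Q$ is $K'$ or one of its facets. These functions are analytic in $\rho>0$. So $\sigma$ is analytic and nonconstant on $(-z,r/\delta)$, and takes each value only countably often there. The minimizers of $\psi_\infty$ in $(0,P(K)]$ therefore have measure at most $\bar\Phi(r/\delta)\le\bar\Phi(\kappa_k/2)$. By (10),

$$\limsup_{\lambda\to\infty}P_a\le P(K^c)+\bar\Phi(\kappa_k/2).$$

For large $k$, this is less than $(I(\beta)+\eta)/\kappa_k$, so again $T=T_\lambda$ works for large $\lambda$. □

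Since $H_k(c/\kappa_k)\sim\kappa_k$ for fixed $c>0$, Theorem 6 shows that, for $P_*$, neither $I(\alpha/2)$ nor $I(\beta)$ can be replaced by a smaller constant. For example, the infimum of $P_{\rm tail}$ subject to $P_*\ge\alpha$ is asymptotic to $I(\alpha/2)/\kappa_k$.

To compare corrections over all levels at once, put

$$R_k^+(a)=\sup\frac{P_a}{P_{\rm tail}},\qquad R_k^-(a)=\sup\frac{P_{\rm tail}}{P_a},$$

where the suprema are over $T\in\mathcal C_k$ and $x_0$ with $P_{\rm tail}\le1/2$. Our main result is the following.

THEOREM 10. *As $k\to\infty$, with infima over all corrections on $R^k$,*

$$\inf_aR_k^+(a)\sim R_k^+(\|\cdot\|)\sim\sqrt{2\pi}\,\kappa_k,\qquad\inf_aR_k^-(a)\sim R_k^-(\|\cdot\|)\sim\sqrt{\pi/2}\,\kappa_k.$$

PROOF. The lower bounds follow from Theorem 9 on letting $\eta\to0$, $\alpha\to1$ and $\beta\to1/2$, since $I(1/2)=(2\pi)^{-1/2}$.

For the upper bounds, the case $P_*\ge1/2$ of the second ratio is trivial. So, by Theorem 6, it suffices to prove that, uniformly over $v,q\in(0,1/2]$,

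$$I(v)\le qH_k(q)\quad\text{implies}\quad v/q\le(\sqrt{\pi/2}+o(1))\kappa_k.$$

Concavity of $I$ gives $v\le\sqrt{\pi/2}\,I(v)$. Fix $0<\eta<1/4$ and put $L=\log(1/q)$. If $L\le(1/4+\eta)\log k$, then

$$v/q\le\sqrt{\pi/2}\,H_k(q)\le\sqrt{\pi/2}\,\big((1+4\eta)^{1/4}+o(1)\big)\kappa_k.$$

Otherwise, $k^{1/4}<e^{L/(1+4\eta)}$. For large $k$, we then have $H_k(q)\le3k^{1/4}\sqrt L$ and

$$v\le4\sqrt L\,e^{-4\eta L/(1+4\eta)}\le e^{-\eta L}.$$

Hence $I(v)/v\ge\Phi^{-1}(1-v)\ge\sqrt{\eta L}$ for large $k$. It follows that $v/q\le3k^{1/4}/\sqrt\eta=o(\kappa_k)$. Since $\eta$ is arbitrary, the proof is complete. □

**5. Model checking.** The following examples show where these results apply, and why the upper bounds need their assumptions on $P$.

EXAMPLE 1 (Normal linear model with known variance). Let $x\sim N_n(X\theta,\sigma^2I)$ with $\sigma$ known. The projection of $x$ on the column space of $X$ is minimal sufficient. Given this projection, $x$ is spherically normal on an affine space of dimension $k=n-\operatorname{rank}X$, and a convex statistic remains convex on that space. The conditional *P*-value of [6], Theorem 5, is then $P_*$ computed from the residual vector divided by $\sigma$. Theorems 6, 9 and 10 apply with $k$ equal to the residual degrees of freedom.

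EXAMPLE 2 (General covariance). Let $x\sim N_k(\mu,\Sigma)$, with $\Sigma$ nonsingular. By (2), the invariant *P*-value computed from $x$ equals $P_a$ computed from $\Sigma^{-1/2}(x-\mu)$, where $a(\xi)=\|\Sigma^{-1/2}\xi\|$. So Theorem 9 applies to the *P*-value of [6] for every $\Sigma$.

No upper bound holds uniformly in $\Sigma$, even when $k=2$. Take $\Sigma=\operatorname{diag}(1,\sigma^2)$ and, in standardized coordinates $(y,w)$, put $\ell_1=y$ and $\ell_2=w-r$. The set $\{w\le r\}$ has weighted area $B=\varphi(r)/\sigma$. Also, $S_a(C_1(\tau))\le\varphi(\tau)+\Phi(\tau)B$, which is less than $B$ whenever $\varphi(\tau)/\bar\Phi(\tau)<B$. Choose $r$ large, then $\sigma$ small, and then $\lambda$ large. By (10), $P_{\rm tail}=\bar\Phi(r)$ can be made arbitrarily small while the invariant *P*-value is arbitrarily near 1.

EXAMPLE 3 (Unknown variance). If $\sigma$ is unknown in Example 1, the check is based on a residual direction $d$ that is uniform on the unit sphere of $R^k$. Here convexity gives no upper bound. For $k\ge3$ and $T=d_2^2+\cdots+d_k^2$, the level set $\{T=t\}$ has volume proportional to $t^{(k-2)/2}$ for $0<t<1$. The invariant *P*-value is therefore $1-P_{\rm tail}$.

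We return to $P=N_k(0,I)$. In [6], the effect of the correction is linked informally to the degree of a polynomial statistic. Kane [8] showed that a sublevel set of a polynomial of degree $d$ has Gaussian surface area at most $d/\sqrt{2\pi}$. To compare *P*-values, we need a bound that decreases with the tail probability at the isoperimetric rate. Convexity supplies one.

THEOREM 11. *For each $d$, there is a constant $C_d$ such that, for every $k$ and every nonconstant convex polynomial $T$ on $R^k$ of degree at most $d$,*

$$P_{\rm tail}/C_d\le P_*\le C_dP_{\rm tail}\qquad\text{whenever }P_{\rm tail}\le1/2.$$

PROOF. We may suppose that $T$ has median 0. Let $T=\sum_{j\le d}T_j$ be its Hermite decomposition, and put $U_\rho T=\sum_j\rho^jT_j$. At $\rho=1$, this polynomial in $\rho$ has value $T$ and derivative $V=x\cdot\nabla T-\Delta T$.

Write $\|\cdot\|_q$ for the norm of $L^q(P)$. Nelson's hypercontractive inequality [12] gives $\|U_\rho T\|_{2q}\le\|T\|_q$ for $q\ge2$ and $0\le\rho\le1/2$. We interpolate at $d+1$ fixed values of $\rho$ in this interval; see [5] for arguments of this type. This gives a constant $A\ge2$, depending only on $d$, such that

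$$\|T\|_{2q}\le A\|T\|_q,\qquad\|V\|_q\le A\|T\|_q\qquad(q\ge2).$$

Suppose that $p=P(T>t)=\bar\Phi(z)\le p_d$, where $p_d=A^{-4}/4$. Concavity of $g=\Phi^{-1}\circ F$, together with $g(0)=0$, gives

$$f_T(t)\le z\varphi(z)/t,\qquad P(|T|>t)\le2p.$$

Define $q\ge2$ by $A^{-2q}=4p$. The Paley–Zygmund inequality for $|T|^q$ gives

$$P(|T|>\|T\|_q/2)\ge(1-2^{-q})^2A^{-2q}>2p,$$

so $\|T\|_q\le2t$. Since $p^{-1/q}\le2A^2$, the divergence theorem and Hölder's inequality give

$$\int_{T^{-1}\{t\}}\|\nabla T\|\varphi_k\,d\nu=E(V;T>t)\le p^{1-1/q}\|V\|_q\le4A^3pt.$$

The coarea formula gives $f_T(t)=\int_{T^{-1}\{t\}}\varphi_k/\|\nabla T\|\,d\nu$ for almost every $t$. For such $t$, Cauchy–Schwarz and $pz\le\varphi(z)$ yield

$$S(\{T\le t\})^2\le4A^3pz\varphi(z)\le4A^3I(p)^2.$$

This extends to all $t$ with $p<p_d$, because $S(\{T\le t\})$ is continuous in $t$, by the gauge argument in Lemma 7.

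We now repeat the proof of Theorem 6 with this bound in place of Lemma 3. With $C=2A^{3/2}$, we get $I(P_*/2)\le CI(P_{\rm tail})$ if $P_{\rm tail}<p_d$, and $I(P_{\rm tail})\le CI(P_*)$ if $P_*<p_d$.

On $(0,1/2]$, the function $I(v)$ lies between two positive multiples of $v\sqrt{\log(1/v)}$. Hence $I(v')\le CI(v)$ implies $v'\le C'v$ on that interval, where $C'$ depends only on $C$. This proves the upper bound when $P_{\rm tail}<p_d$ and the lower bound when $P_*<p_d$. In the remaining cases, the corresponding bound holds with the constant $1/p_d$. □

**6. Conclusions.** For convex statistics of standard normal data, observed at or above the median, the tail probability and the density-based *P*-value agree to within a factor of 2. Correcting for volume distortion raises the worst-case factor to order $(k\log k)^{1/4}$ in both directions. Every correction of the form in Lemma 1 loses at least this much, and the Euclidean correction of Evans and Jang attains the best asymptotic constants.

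These are worst-case statements, and the loss stays bounded for convex polynomials of bounded degree. The lower bounds concern corrected densities, not every invariant procedure. For instance, $2\min(P_{\rm tail},1-P_{\rm tail})$ is invariant under smooth 1–1 transformations of a real-valued $T$, although it cannot detect an unusual value between two modes. When a corrected density is used with a specified normal distribution, Theorem 10 and Example 2 support standardizing the data and then applying the Euclidean correction.

## REFERENCES

[1] Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10** 411–420.

[2] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[3] De, A., Nadimpalli, S. and Servedio, R. A. (2024). Gaussian approximation of convex sets by intersections of halfspaces. In *Proc. 65th IEEE Symposium on Foundations of Computer Science* 1911–1930.

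[4] Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

[5] Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* **178** 235–287.

[6] Evans, M. and Jang, G. H. (2010). Invariant *P*-values for model checking. *Ann. Statist.* **38** 512–525.

[7] Ivanisvili, P. and Xie, X. (2026). Grokability in five inequalities. arXiv:2605.05193.

[8] Kane, D. M. (2010). The Gaussian surface area and noise sensitivity of degree-*d* polynomial threshold functions. In *Proc. 25th IEEE Conference on Computational Complexity* 205–210.

[9] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[10] Nadimpalli, S. and Pascale, C. (2025). On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.

[11] Nazarov, F. (2003). On the maximal perimeter of a convex set in $R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1807** 169–187. Springer, Berlin.

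[12] Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

[13] Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer, New York.

[14] Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* **25** 2824–2853.

[15] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press, Princeton, NJ.

[16] Sudakov, V. N. and Tsirel'son, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* **9** 9–18.

[17] Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
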